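\documentclass[final]{siamltex}

\usepackage{amsfonts,amsmath,amssymb}
\usepackage[round]{natbib}

\newcommand{\K}{\mathcal K}
\newcommand{\C}{\mathbb C}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\dbar}{\bar\partial}
\newcommand{\DA}{\Delta A}

\title{Spectral Condition Numbers of Krylov Least Squares Residuals\\ and the Distance to Breakdown of the Arnoldi Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Step $j$ of the Arnoldi or Lanczos process forms the residual of projecting $A^j b$ into a Krylov subspace. Suppose the first $k$ residuals are nonzero, and let $\chi_k$ be the largest of their condition numbers with respect to $A$ in relative $2$-norms. It is proved for every complex square matrix that
$\sqrt{\omega_k/(8k)} \le \chi_k \le 13\sqrt k\,\omega_k^2$,
where $\omega_k$ is obtained from two singular values by optimizing over a shift. When the process is run to completion, $\omega_k$ is the reciprocal of the relative distance to the nearest complex matrix for which the process breaks down. The exponents $1/2$ and $2$ are the best that hold for all $k$. For normal matrices both exponents become $1$. The constants do not depend on the order of the matrix.
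\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{KRYLOV LEAST SQUARES RESIDUALS}{KRYLOV LEAST SQUARES RESIDUALS}

\section{Introduction}

\subsection{Purpose}

The Arnoldi process, which for Hermitian matrices is the Lanczos process, builds an orthonormal basis from least squares residuals. Its $j$-th step normalizes the residual of approximating $A^j b$ by $b, Ab, \dots, A^{j-1}b$. A change to $A$ enters at every step, and each step passes the change on to all later ones. For some problems the effect stays small to the end. For others it doubles at each step, although no single step looks suspicious.

This paper identifies a quantity $\omega_k$ that separates the two cases. Provided the process does not break down in $k$ steps, the largest condition number of the first $k$ residuals lies between $\omega_k^{1/2}$ and $\omega_k^2$, apart from factors of order $\sqrt k$. Nothing is assumed about the eigenvalues or eigenvectors. For the complete process, $1/\omega_k$ is the relative distance to a complex matrix for which the process breaks down. Thus, up to powers and to factors polynomial in the dimension, the complete process is ill-conditioned if and only if it is close to breakdown.

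Section \ref{sec:definition} defines the condition numbers. Section \ref{sec:description} presents the estimates, with examples showing that neither exponent can be improved. Section \ref{sec:derivation} contains the proofs. Section \ref{sec:comparison} relates the estimates to earlier ones. Section \ref{sec:discuss} draws consequences for the basis vectors, for finite perturbations, and for the GMRES residual.

\subsection{Prior Work}

\citet{Grcar2010} estimated within a factor of $\sqrt2$ the spectral condition number of the residual of one least squares problem. In his section 6.2 he pointed out that the Lanczos vectors are normalized residuals, that their changes should be measured relative to the residual, and that one step is ill-conditioned when a certain angle is small. The present paper asks the same question of the whole process. It adopts his scaling, and his method of transposing the Jacobian matrix to reach a nuclear norm.

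\citet{Carpraux1996} defined condition numbers of Krylov bases and subspaces and showed how to compute them by inverting a large triangular matrix. \citet{Kuznetsov1997} derived perturbation bounds in terms of those numbers. Related analyses were given by \citet{Sun1996} for system Hessenberg forms, by \citet{PaigeVanDooren1999} for the two-sided Lanczos reduction, and by \citet{Malyshev2006} for pencils. \citet{Chen2024} proved that the Lanczos algorithm is forward stable for symmetric problems with regular spectral distributions.

For several basic problems the condition number is comparable to the reciprocal distance to an ill-posed problem \citep{Demmel1987}. The distance to breakdown is, for fixed $b$, the distance to uncontrollability of \citet{Paige1981} and \citet{Eising1984}. The subdiagonal entries of the Hessenberg form need not reveal it, and other bounds for it were developed by \citet{Boley1990}. \citet{Edelman1997} bounded distances to degenerate pencils from below by singular values of a tangent map, and the lower limit proved here is in that spirit. The main new step is the upper limit, which shows that a problem far from breakdown cannot be ill-conditioned. Its proof borrows an idea from work on the corona theorem \citep{Hormander1967}: solve an equation smoothly instead of analytically, and then estimate the $\dbar$ derivative of the solution.

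\section{Condition numbers}
\label{sec:definition}

\subsection{Definitions}

Let $A \in \C^{n\times n}$, let $b$ be a unit vector, and let $1 \le k \le n-1$. Unmarked norms are $2$-norms, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_*$ is the nuclear norm. Let $P_j$ be the orthogonal projection into
\[
\K_j = \mbox{span}\,\{b, Ab, \dots, A^{j-1}b\}\,, \qquad \K_0 = \{0\}\,.
\]
The residuals, the Arnoldi vectors, and the subdiagonal entries of the Hessenberg matrix are
\begin{equation}
\label{eqn:residual}
r_j = (I-P_j)A^j b\,, \qquad v_{j+1} = \frac{r_j}{\|r_j\|}\,, \qquad h_j = \frac{\|r_j\|}{\|r_{j-1}\|}\,.
\end{equation}
Thus $r_0 = v_1 = b$, the vectors $v_1,\dots,v_j$ are an orthonormal basis for $\K_j$, and $Av_j - h_jv_{j+1} \in \K_j$.

If $r_k \ne 0$, then $r_1,\dots,r_k$ are nonzero and are smooth functions of the real and imaginary parts of the data. A dot denotes the derivative at $t = 0$ when $A$ is replaced by $A+tE$ for real $t$. The condition numbers are the norms of the Jacobian matrices induced by relative $2$-norms,
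\begin{equation}
\label{eqn:chi}
\chi_{r_j}(A) = \max_{0 \ne E \in \C^{n\times n}} \frac{\|\dot r_j\|/\|r_j\|}{\|E\|/\|A\|}\,, \qquad \chi_k = \max_{1\le j\le k}\chi_{r_j}(A)\,.
\end{equation}
So $\chi_k$ is the least coefficient for which $\|\Delta r_j\|/\|r_j\| \le \chi_k\|\DA\|/\|A\| + o(\|\DA\|)$ at all of the first $k$ steps.

\subsection{One condition number suffices}

Changes to $b$ can be moved to $A$. Write $\Delta b = \alpha b + d$ with $d \perp b$. The skew-Hermitian matrix $W = db^* - bd^*$ has $Wb = d$ and $\|W\| = \|d\|$. The residual is proportional to $b$ under scaling, and
\[
r_j(A, e^{tW}b) = e^{tW} r_j(e^{-tW}Ae^{tW}, b)\,.
\]
Differentiating shows that the relative condition number with respect to $b$ is at most $2 + 2\chi_{r_j}(A)$. For this reason $b$ is held fixed from now on.

\section{Conditioning of the Krylov residuals}
\label{sec:description}

\subsection{Breakdown and the distance to it}
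\label{sec:breakdown}

The process breaks down if $r_j = 0$ for some $j \le n-1$. Then $v_{j+1}$ and the relative change to $r_j$ are undefined. Breakdown occurs exactly when $b$ lies in a proper invariant subspace of $A$, or equivalently, when some left eigenvector is orthogonal to $b$. For $z \in \C$ define
\begin{equation}
\label{eqn:sigma}
\sigma(z) = \min\big\{\|y^*(A-zI)\| : y \perp b,\ \|y\| = 1\big\}\,.
\end{equation}
A smallest change that makes a unit vector $y$ a left eigenvector for $z$ is $-yy^*(A-zI)$. Therefore $\min_z\sigma(z)$ is the distance from $A$ to the complex matrices for which the process breaks down.

This distance says little about a few steps with a large matrix. It vanishes, for example, for every Hermitian matrix with a multiple eigenvalue. A second function tells which shifts $z$ matter at step $k$. With $\Pi = I - bb^*$, define
\begin{equation}
\label{eqn:beta}
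\beta_k(z) = \min\big\{\|\Pi(A-zI)x\| : x \in \K_k,\ \|x\| = 1\big\}\,.
\end{equation}
This is the infimum, over nonzero $x \in \K_k$, of the backward error $\|b - (A-zI)x\|/\|x\|$ for the shifted linear system; compare \citet{Kasenally1995}. It is also the smallest singular value of the triangular matrix that remains when the first row is deleted from the shifted $(k+1)\times k$ Hessenberg matrix.

\subsection{The condition numbers}
\label{sec:brief}

Assume $r_k \ne 0$ and put
\begin{equation}
\label{eqn:omega}
\tau_k = \min_{z\in\C}\,\max\{\sigma(z), \beta_k(z)\}\,, \qquad \omega_k = \frac{\|A\|}{\tau_k}\,.
\end{equation}
Section \ref{sec:derivation} proves that, for every matrix,
\begin{equation}
\label{eqn:main}
\fbox{$\displaystyle \sqrt{\frac{\omega_k}{8k}} \;\le\; \chi_k \;\le\; 13\sqrt k\;\omega_k^2$}
\end{equation}
and that, for normal matrices,
\begin{equation}
\label{eqn:main-normal}
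\fbox{$\displaystyle \frac{\omega_k}{7\sqrt k} \;\le\; \chi_k \;\le\; 2k\,\omega_k$}\;.
\end{equation}
The estimates have the following meaning.
\smallskip
\begin{enumerate}
\item Ill-conditioning needs two things to happen at one shift $z$. The shift must nearly be an eigenvalue that is hidden from $b$, and $\K_k$ must already solve $(A-zI)x = b$ with a small backward error. Together these are also sufficient.
\item For the complete process, $k = n-1$, the first condition implies the second. Then $\tau_{n-1}$ is exactly the distance to breakdown.
\item The square, which is familiar from the conditioning of least squares solutions, can arise only when $A$ is not normal.
\end{enumerate}

\subsection{Conditioning examples}
\label{sec:example}

In both examples $b = e_1$ and $0<\alpha<1$. The inequalities are verified in section \ref{sec:verify}.

The first example has order $n = 2k+1$, with
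\begin{equation}
\label{eqn:example1}
Ae_j = \alpha e_{j+1} \quad (j \le k)\,, \qquad Ae_j = e_{j+1} \quad (k<j<n)\,, \qquad Ae_n = 0\,.
\end{equation}
A perturbation can move a small part of $b$ ahead to where the weights are larger. Here
\begin{equation}
\label{eqn:example1-values}
\chi_k \ge \alpha^{-k}\,, \qquad \alpha^{-1} \le \omega_k \le \omega_{n-1} \le n^{3/2}\alpha^{-(k+1)/2}\,.
\end{equation}
As $\alpha \to 0$, the condition number grows at least like the power $2k/(k+1)$ of $\omega_k$, and even of $\omega_{n-1}$.

The second example has order $n = k+1$, with
\begin{equation}
\label{eqn:example2}
Ae_j = \alpha e_{j+1} \quad (j \le k)\,, \qquad Ae_n = e_2\,.
\end{equation}
Here
\begin{equation}
\label{eqn:example2-values}
\chi_k \le 2k^{3/2}\alpha^{-1}\,, \qquad \omega_k \ge \alpha^{-(2k-1)/k}\,,
\end{equation}
so the condition number grows at most like the power $k/(2k-1)$ of $\omega_k$. The two powers approach $2$ and $1/2$ as $k$ increases.

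\section{Derivation of the condition number estimates}
\label{sec:derivation}

\subsection{Notation and elementary properties}
\label{sec:elementary}

Throughout this section $r_k \ne 0$, $\tau = \tau_k$, and $\omega = \omega_k$.

The matrix $\Pi(A-zI)$ maps $\K_k$ to the span of $v_2,\dots,v_{k+1}$. In the Arnoldi bases this map is triangular with diagonal $h_1,\dots,h_k$. Hence it is invertible and $\beta_k(z) > 0$. Both $\sigma$ and $\beta_k$ have Lipschitz constant $1$ in $z$, and $\sigma(z) \ge |z| - \|A\|$. So the minimum in (\ref{eqn:omega}) is attained and is positive. It does not increase with $k$.

For $j \le k$, the matrix $B = A - h_jv_{j+1}v_j^*$ leaves $\K_j$ invariant. It therefore has a left eigenvector orthogonal to $\K_j$, with some eigenvalue $z$, and so $\sigma(z) \le h_j$. Moreover $\Pi(B-zI)$ maps $\K_j$ into a space of dimension $j-1$. It has a null vector in $\K_j$, and so $\beta_k(z) \le h_j$. Thus
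\begin{equation}
\label{eqn:tau-h}
0 < \tau \le h_j \le \|A\| \quad (1\le j\le k)\,, \qquad \omega \ge 1\,.
\end{equation}

When $k = n-1$, the invertible map above has range $b^\perp$. Its adjoint has the same smallest singular value, so $\beta_{n-1}(z)$ is the minimum of $\|y^*(A-zI)P_{n-1}\|$ over unit vectors $y \perp b$. This is at most $\sigma(z)$, and hence
\begin{equation}
\label{eqn:distance}
\tau_{n-1} = \min_z \sigma(z)\,.
\end{equation}

\subsection{Transpose formula for the condition numbers}
\label{sec:transpose}

Let $p$ be a polynomial of degree at most $j$, where $1 \le j \le k$. Define a vector polynomial $g_p$ and, for any vector $w$, a matrix $N$ by
\begin{equation}
\label{eqn:g}
(zI-A)\,g_p(z) = p(z)b - p(A)b\,, \quad g_p(z) = \sum_{i=0}^{j-1} z^i g_i\,, \quad N(p,w) = \sum_{i=0}^{j-1} g_i\,w^*A^i\,.
\end{equation}
For $p(z) = z^m$ the nonzero coefficients are $g_i = A^{m-1-i}b$ for $i<m$. From this case, by linearity, $g_i \in \K_{j-i}$ and
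\begin{align}
\label{eqn:trace}
\frac{d}{dt}\,w^*p(A+tE)b\,\Big|_{t=0} &= \tr\big(E\,N(p,w)\big)\,,\\
\label{eqn:commutator}
A\,N(p,w) - N(p,w)\,A &= p(A)b\,w^* - b\,w^*p(A)\,.
\end{align}

The range of $N(p,w)$ lies in $\K_j$. Suppose $w \perp \K_j$ and $x \in \K_l$. Then $w^*A^ix = 0$ unless $l+i>j$, and in that case $g_i \in \K_{l-1}$. Therefore
\begin{equation}
\label{eqn:nilpotent}
N(p,w)\,\K_l \subseteq \K_{l-1} \quad \mbox{for all $l \ge 1$, when $w \perp \K_j$.}
\end{equation}
In particular such a matrix $N$ is nilpotent.

Write $r_j = \pi_j(A)b$ with $\pi_j$ monic of degree $j$, and let $p_j = \pi_j/\|r_j\|$, so that $p_j(A)b = v_{j+1}$. The change to the coefficients of $\pi_j$ contributes to $\dot r_j$ a vector in $\K_j$. Hence
\begin{equation}
\label{eqn:outside}
\frac{w^*\dot r_j}{\|r_j\|} = \tr\big(E\,N(p_j,w)\big) \qquad \mbox{for $w \perp \K_j$.}
\end{equation}
Differentiating the orthogonality relation $r_j^*\,p(A)b = 0$ gives the other component,
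\begin{equation}
\label{eqn:inside}
\frac{\dot r_j^*\,p(A)b}{\|r_j\|} = -\tr\big(E\,N(p,v_{j+1})\big) \qquad \mbox{for $\deg p < j$.}
\end{equation}

Call a pair $(p,w)$ \emph{admissible} if, for some $1 \le j \le k$,
\[
\deg p \le j\,, \qquad \|p(A)b\| \le 1\,, \qquad w \perp \K_j\,, \qquad \|w\| \le 1\,.
\]
Let $\mu$ be the maximum of $\|N(p,w)\|_*$ over admissible pairs. Let $\nu$ be the maximum of $\|N(p_j,w)\|_F$ over $1 \le j \le k$ and unit vectors $w \perp \K_j$. Since $|\tr(EN)| \le \|E\|\,\|N\|_*$, the two orthogonal components of $\dot r_j/\|r_j\|$ each have norm at most $\mu\|E\|$. On the other hand, $E = N^*$ may be chosen in (\ref{eqn:outside}). Thus
\begin{equation}
\label{eqn:mu-nu}
\|A\|\,\nu \le \chi_k \le \sqrt2\,\|A\|\,\mu\,.
\end{equation}

The lower limit loses only a factor $\sqrt2$ if $E$ must be Hermitian. Indeed $\tr N^2 = 0$, so $E = N+N^*$ has $\tr(EN) = \|N\|_F^2$ and $\|E\| \le \|E\|_F = \sqrt2\,\|N\|_F$. If $A$ and $b$ are real, then $\|N(p_j,w)\|_F^2$ is a quadratic form in $w$ with a real matrix. Its maximum is attained at a real $w$, and this $E$ is real symmetric.

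\subsection{Upper limit for arbitrary matrices}
\label{sec:upper}

Neither $\|A\|\mu$ nor $\omega$ changes when $A$ is multiplied by a positive scalar. So assume in this subsection that $\tau = 1$ and $\|A\| = \omega$. Fix an admissible pair with $p$ not constant, and write $g = g_p$, $u = p(A)b$, and $\rho(z) = \|g(z)\|$. By Cauchy's formula,
\begin{equation}
\label{eqn:cauchy}
N = N(p,w) = \frac1{2\pi{\rm i}}\oint_{|z|=2\omega} g(z)\,w^*(zI-A)^{-1}\,dz\,.
\end{equation}
This formula cannot be bounded directly, because $g$ may be exponentially large on the circle and the resolvent may be very large inside it. The plan is to subtract from $w^*(zI-A)^{-1}$ a row vector $F(z)$ that has no poles and that cancels the large part of the integrand.

Two facts are used. First, $w^*g(z) = 0$ for all $z$. Second, $\Pi(A-zI)g(z) = \Pi u$ by (\ref{eqn:g}), so $\beta_k(z)\rho(z) \le 1$. Because $\tau = 1$,
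\begin{equation}
\label{eqn:dichotomy}
\rho(z) > 1 \quad \mbox{implies} \quad \sigma(z) \ge 1\,.
\end{equation}

\smallskip
\emph{Step 1: a substitute for the resolvent.}
On the open set where $\rho>1$, let $s = \rho^{-2}$ and $G = I - s\,gg^*$. The matrix $G$ is the orthogonal projection into $g^\perp$. Any row vector $f$ with $fb = 0$ has $f(zI-A)g = -fu$. So by (\ref{eqn:dichotomy}),
\begin{equation}
\label{eqn:coercive}
\|f(zI-A)G\|^2 = \|f(zI-A)\|^2 - s\,|fu|^2 \ge (1-s)\,\|f\|^2\,.
\end{equation}
Consider the following $n+1$ linear equations for a row vector $f$ and a scalar $c$:
\begin{equation}
\label{eqn:bordered}
f(zI-A) + c\,g^* = w^*\,, \qquad fb = 0\,.
\end{equation}
Multiplying the homogeneous equation by $G$ and using (\ref{eqn:coercive}) gives $f = 0$ and then $c = 0$. So there is a unique solution $f(z)$, $c(z)$, and it is smooth where $\rho>1$.

Multiplying (\ref{eqn:bordered}) by $G$ bounds $f$. Multiplying it by $g$, and using $w^*g = 0$, gives $c = s\,fu$. Thus
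\begin{equation}
\label{eqn:f-c}
\|f\| \le \frac1{\sqrt{1-s}}\,, \qquad |c| \le \frac{s}{\sqrt{1-s}}\,.
\end{equation}
Now apply $\dbar = \partial/\partial\bar z$ to (\ref{eqn:bordered}). With $g' = dg/dz$,
\[
(\dbar f)(zI-A) + (\dbar c)\,g^* + c\,(g')^* = 0\,, \qquad (\dbar f)\,b = 0\,.
\]
Multiplying by $G$ removes the middle term, and then (\ref{eqn:coercive}) and (\ref{eqn:f-c}) give
\begin{equation}
\label{eqn:dbar-f}
\|\dbar f\| \le \frac{s}{1-s}\,\|Gg'\|\,.
\end{equation}

Define $F = (1-2s)f$ where $\rho^2>2$, and $F = 0$ elsewhere. This function is locally Lipschitz on the whole plane. Since $g$ is analytic, Green's formula for $gF$ converts (\ref{eqn:cauchy}) to
\begin{equation}
\label{eqn:green}
N = \frac1{2\pi{\rm i}}\oint_{|z|=2\omega} g\,\big[w^* - F(zI-A)\big](zI-A)^{-1}dz + \frac1\pi\iint_{|z|\le2\omega} g\;\dbar F\,,
\end{equation}
where the double integral is with respect to area. Each integrand is a column times a row, so its nuclear norm is the product of their lengths.

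\smallskip
\emph{Step 2: the contour integral.}
Where $\rho^2 \le 2$ the bracket in (\ref{eqn:green}) is $w^*$. Where $\rho^2>2$ it is $2s\,w^* + (1-2s)\,c\,g^*$, a sum of orthogonal rows, and then $s<1/2$ gives
\[
\rho^2\,\|w^* - F(zI-A)\|^2 \le 4s + \frac{(1-2s)^2}{1-s} \le 1+2s \le 2\,.
\]
In both cases $\rho\,\|w^* - F(zI-A)\| \le \sqrt2$. The resolvent has norm at most $1/\omega$ on the circle. So the first term of (\ref{eqn:green}) has nuclear norm at most $2\sqrt2$.

\smallskip
\emph{Step 3: the area integral.}
Define $\gamma(z) \ge 0$ by
\[
\gamma^2 = \partial\dbar\log(2+\rho^2) = \frac{(2+\rho^2)\,\|g'\|^2 - |g^*g'|^2}{(2+\rho^2)^2}\,.
\]
The operator $\partial\dbar$ is one quarter of the Laplacian. The radial derivative of $\log(2+\rho^2)$ on a large circle of radius $R$ is $(2\deg g + o(1))/R$. So the divergence theorem gives
\begin{equation}
\label{eqn:degree}
\iint_{\C}\gamma^2 = \pi\deg g \le \pi(k-1)\,.
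\end{equation}

Almost everywhere on the set $\rho^2 \le 2$, the derivative $\dbar F$ vanishes. Where $\rho^2>2$, let $a = |g^*g'|/\rho$ and $d = \|Gg'\|$, so that $\|g'\|^2 = a^2+d^2$ and $|\dbar s| = a/\rho^3$. There, equations (\ref{eqn:f-c}, \ref{eqn:dbar-f}) give
\[
\rho\,\|\dbar F\| \le 2\rho\,|\dbar s|\,\|f\| + \rho\,(1-2s)\,\|\dbar f\| \le 2\sqrt2\,\frac{a}{\rho^2} + \frac d\rho\,,
\]
while
\[
\gamma^2 = \frac{2a^2}{(2+\rho^2)^2} + \frac{d^2}{2+\rho^2} \ge \frac12\left(\frac{a^2}{\rho^4} + \frac{d^2}{\rho^2}\right).
\]
Hence $\rho\,\|\dbar F\| \le 3\sqrt2\,\gamma$ almost everywhere. By the Cauchy--Schwarz inequality and (\ref{eqn:degree}), the second term of (\ref{eqn:green}) has nuclear norm at most
\[
\frac{3\sqrt2}{\pi}\,\sqrt{4\pi\omega^2}\,\sqrt{\pi(k-1)} = 6\sqrt2\,\omega\sqrt{k-1}\,.
\]

Add the two terms, multiply by $\|A\| = \omega \ge 1$, and use $1+3\sqrt{k-1} \le \sqrt{10k}$. The result is
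\begin{equation}
\label{eqn:mu-bound}
\|A\|\,\mu \le 2\sqrt2\,\omega\,\big(1 + 3\omega\sqrt{k-1}\,\big) \le 9\sqrt k\,\omega^2\,.
\end{equation}
With (\ref{eqn:mu-nu}) this proves the upper limit in (\ref{eqn:main}).

\subsection{Lower limit for arbitrary matrices}
\label{sec:lower}

Put $M = \sqrt k\,\nu$. Since $N(p_1,w) = bw^*/h_1$, it is always true that $\|A\|M \ge 1$. Consider two spaces of matrices of the same dimension,
\[
\mathcal U = \Big\{\sum_{j=1}^k v_jw_j^* : w_j \perp \K_j\Big\}\,, \qquad \mathcal V = \Big\{\sum_{j=1}^k v_{j+1}w_j^* : w_j \perp \K_j\Big\}\,,
\]
and two linear maps,
\[
\mathcal L(X) = \Pi(AX-XA)\,, \qquad \mathcal S\Big(\sum_{j=1}^k v_{j+1}w_j^*\Big) = \sum_{j=1}^k N(p_j,w_j)\,.
\]
By (\ref{eqn:nilpotent}), $\mathcal S$ maps $\mathcal V$ into $\mathcal U$. By (\ref{eqn:commutator}), $\mathcal L\mathcal S$ is the identity on $\mathcal V$. So $\mathcal S$ is a bijection from $\mathcal V$ to $\mathcal U$ with inverse $\mathcal L$. The definition of $\nu$ gives $\|\mathcal S(Y)\|_F \le \nu\sum_j\|w_j\| \le M\|Y\|_F$, and therefore
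\begin{equation}
\label{eqn:inverse}
\|X\|_F \le M\,\|\mathcal L(X)\|_F \qquad \mbox{for all $X \in \mathcal U$.}
\end{equation}

Choose $z$ at which the minimum in (\ref{eqn:omega}) is attained. There are unit vectors $x \in \K_k$ and $y \perp b$ with
\[
\|\Pi(A-zI)x\| \le \tau\,, \qquad \|y^*(A-zI)\| \le \tau\,.
\]
Every $X \in \mathcal U$ has $X = X\Pi$, so
$y^*\mathcal L(X)x = y^*(A-zI)Xx - y^*X\,\Pi(A-zI)x$.
Taking $X = \mathcal S(Y)$ yields
\begin{equation}
\label{eqn:pairing}
|y^*Yx| \le 2\tau M\,\|Y\|_F \qquad \mbox{for all $Y \in \mathcal V$.}
\end{equation}
This inequality does not use the fact that $x$ lies in $\K_k$.

Let $x_j = v_j^*x$ and $y_j = v_j^*y$, and note that $y_1 = 0$. Split $Z = xy^*$ into $Z_u + Z_l$, where
\[
Z_u = \sum_{j=1}^k x_j\,v_j\,y^*(I-P_j)\,, \qquad Z_l = \sum_{2\le i\le j\le k} x_j\bar y_i\,v_jv_i^*\,.
\]
Then $Z_u \in \mathcal U$ and $Z_l^* \in \mathcal V$, and $y^*Z_l^*x = \|Z_l\|_F^2$. So (\ref{eqn:pairing}) gives $\|Z_l\|_F \le 2\tau M$. Next,
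\[
\mathcal L(Z) = \Pi(A-zI)x\,y^* - \Pi x\,y^*(A-zI)
\]
has Frobenius norm at most $2\tau$. Hence $\|\mathcal L(Z_u)\|_F \le 2\tau + 2\|A\|\,\|Z_l\|_F$, and by (\ref{eqn:inverse}),
\[
1 = \|Z\|_F \le \|Z_l\|_F + \|Z_u\|_F \le 2\tau M + M\big(2\tau + 4\|A\|\tau M\big)\,.
\]
Multiplying by $\omega$ leaves
\[
\omega \le 4\|A\|M + 4\big(\|A\|M\big)^2 \le 8k\,\big(\|A\|\nu\big)^2\,.
\]
With (\ref{eqn:mu-nu}) this proves the lower limit in (\ref{eqn:main}).

\subsection{Normal matrices}
\label{sec:normal}

Let $A$ have orthonormal eigenvectors $q_i$ and eigenvalues $\lambda_i$. From (\ref{eqn:g}),
\begin{equation}
\label{eqn:normal-N}
\|N(p,w)\|_F^2 = \sum_{i=1}^n \|g_p(\lambda_i)\|^2\,|q_i^*w|^2\,.
\end{equation}

For the upper limit, fix an admissible pair and an index $i$, and write $g = g_p(\lambda_i)$. The claim is
\begin{equation}
\label{eqn:term}
\|g\|^2\,|q_i^*w|^2 \le \tau^{-2}\big(|q_i^*w|^2 + \|P_kq_i\|^2\big)\,.
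\end{equation}
It is clear if $\|g\| \le 1/\tau$. Otherwise $\beta_k(\lambda_i)<\tau$, and so $\sigma(\lambda_i) \ge \tau$. Then $\Pi(A-\lambda_iI)$ has $n-1$ singular values that are at least $\tau$, and $q_i$ spans its null space. If $\phi$ is the angle between the lines through $g$ and $q_i$, it follows that
\[
\tau\,\|g\|\sin\phi \le \|\Pi(A-\lambda_iI)g\| \le 1\,.
\]
Also $|q_i^*w| \le \sin\phi$ because $w \perp g$, and $\cos\phi \le \|P_kq_i\|$ because $g \in \K_k$. Therefore
\[
\|g\|^2|q_i^*w|^2 = \|g\|^2|q_i^*w|^2(\sin^2\phi + \cos^2\phi) \le \|g\|^2\sin^2\phi\;\big(|q_i^*w|^2 + \cos^2\phi\big)\,,
\]
which proves (\ref{eqn:term}). Summing over $i$ gives $\|N\|_F^2 \le (1+k)/\tau^2$. The rank of $N$ is at most $k$, so
\begin{equation}
\label{eqn:mu-normal}
\|A\|\,\mu \le \sqrt{k(k+1)}\;\omega \le \sqrt2\,k\,\omega\,.
\end{equation}
This proves the upper limit in (\ref{eqn:main-normal}).

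For the lower limit, take $z$, $y$ and $M$ from section \ref{sec:lower}. Normality gives $\|(A-zI)y\| \le \tau$, so (\ref{eqn:pairing}) holds with $y$ in place of $x$. Apply it to
\[
Y = \sum_{j=1}^k y_{j+1}\,v_{j+1}\,y^*(I-P_j)\,,
\]
for which $y^*Yy = \|Y\|_F^2$. The conclusion is $\|Y\|_F \le 2\tau M$. With $t = \|P_{k+1}y\|^2 \le 1$,
\[
\|Y\|_F^2 = \sum_{j=1}^k |y_{j+1}|^2\Big(1 - \sum_{i=2}^{j}|y_i|^2\Big) \ge t - \frac{t^2}2 \ge \frac t2\,.
\]
So the vector $w = (I-P_k)y$ satisfies $\|w-y\| \le \sqrt8\,\tau M$.

Let $Q$ be the spectral projection for the eigenvalues with $|\lambda_i-z| \le 2\tau$. Then $\|(I-Q)y\| \le 1/2$, and so $\|Qw\| \ge \sqrt3/2 - \sqrt8\,\tau M$. Each of these eigenvalues has $\beta_k(\lambda_i) \le 3\tau$. Since $\Pi(A-\lambda_iI)\,g_{p_j}(\lambda_i) = v_{j+1}$, the vectors $g_{p_j}(\lambda_i)$ for $1\le j\le k$ are the columns of the inverse of the triangular map in section \ref{sec:elementary}. Their squared lengths therefore sum to at least $(3\tau)^{-2}$. By (\ref{eqn:normal-N}),
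\[
M^2 \ge \sum_{j=1}^k \|N(p_j,w)\|_F^2 \ge \frac{\|Qw\|^2}{9\tau^2}\,.
\]
Thus $(3+\sqrt8)\,\tau M \ge \sqrt3/2$, which implies $\tau M > 1/7$. With (\ref{eqn:mu-nu}) this proves the lower limit in (\ref{eqn:main-normal}).

\subsection{Verification of the examples}
\label{sec:verify}

In both examples $v_j = e_j$. Write $y^* = (\xi_1,\dots,\xi_n)$, where $\xi_1 = 0$ because $y \perp b$.

In example (\ref{eqn:example1}), $\|A\| = 1$ and $r_k = A^kb = \alpha^ke_{k+1}$. For $E = e_{k+1}e_1^*$, the derivative of $(A+tE)^kb$ is $A^{k-1}e_{k+1} = e_{2k}$, which is orthogonal to $\K_k$. So $\chi_k \ge \alpha^{-k}$ by (\ref{eqn:trace}, \ref{eqn:outside}).

Now let $\epsilon = \|y^*(A-zI)\|$ and $\delta = \sqrt\alpha$. Then $|h_j\xi_{j+1} - z\xi_j| \le \epsilon$ for $j<n$, and $|z\xi_n| \le \epsilon$. If $|z| \le \delta$, work forward from $\xi_1 = 0$ with
\[
|\xi_{j+1}| \le \frac{|\xi_j|}\delta + \frac\epsilon{\delta^2} \quad (j\le k)\,, \qquad |\xi_{j+1}| \le |\xi_j| + \epsilon \quad (j>k)\,.
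\]
If $|z| \ge \delta$, work backward from $|\xi_n| \le \epsilon/\delta$ with
\[
|\xi_j| \le \frac{|\xi_{j+1}| + \epsilon}\delta \quad (j>k)\,, \qquad |\xi_j| \le |\xi_{j+1}| + \frac\epsilon\delta \quad (j\le k)\,.
\]
In either case every $|\xi_j| \le n\,\epsilon\,\delta^{-(k+1)}$. Hence $\sigma(z) \ge n^{-3/2}\delta^{k+1}$ for all $z$. Together with (\ref{eqn:tau-h}) this proves (\ref{eqn:example1-values}).

In example (\ref{eqn:example2}), $A = \alpha S + e_2e_n^*$ where $S$ is the downward shift, and $1 \le \|A\| \le \sqrt2$. If $w \perp \K_j$, then $w^*A^i = \alpha^iw^*S^i$ for $i<j$. This follows by induction, because $w^*S^ie_2 = 0$ for $i \le j-2$. Since $p_l(z) = (z/\alpha)^l$,
\[
N(p_l,w) = \frac1\alpha\sum_{i=0}^{l-1} e_{l-i}\,w^*S^i \qquad (l \le j)\,,
\]
and this matrix has nuclear norm at most $k\|w\|/\alpha$. An admissible $p$ is $\sum_{l\le j}c_lp_l$ with $\sum|c_l|^2 \le 1$, and $N(p_0,w) = 0$. So $\mu \le k^{3/2}/\alpha$, and (\ref{eqn:mu-nu}) gives $\chi_k \le 2k^{3/2}/\alpha$.

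Finally take $z = \alpha^{(k-1)/k}$ and $\xi_j = \alpha^{(n-j)/k}$ for $j \ge 2$. Then $\|y\| \ge 1$ and $y^*(A-zI) = \alpha z\,e_1^*$. By (\ref{eqn:distance}), $\tau_k \le \alpha z$, which completes (\ref{eqn:example2-values}).

\subsection{Summary of condition numbers}

\ \par

\begin{theorem}[\scshape Conditioning of the Arnoldi process]
\label{thm:main}
Let $A \in \C^{n\times n}$, $\|b\| = 1$, $1 \le k \le n-1$, and $r_k \ne 0$. Define $\chi_k$ and $\omega_k$ by equations {\rm(\ref{eqn:chi}, \ref{eqn:omega})}.
\begin{enumerate}
\item Always $\sqrt{\omega_k/(8k)} \le \chi_k \le 13\sqrt k\,\omega_k^2$.
\item If $A$ is normal, then $\omega_k/(7\sqrt k) \le \chi_k \le 2k\,\omega_k$.
\item If $k = n-1$, then $1/\omega_k$ is the least value of $\|\DA\|/\|A\|$ over complex $\DA$ for which the process for $A+\DA$ and $b$ breaks down.
\item In part {\rm1} the exponent $1/2$ cannot be increased, and the exponent $2$ cannot be decreased, even if the coefficients are replaced by arbitrary positive functions of $k$. This remains so for real data with $k = n-1$.
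\item The lower limits in parts {\rm1} and {\rm2}, divided by $\sqrt2$, remain valid when perturbations are restricted to Hermitian matrices, or for real data to real symmetric matrices.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 is proved in sections \ref{sec:upper} and \ref{sec:lower}, and part 2 in section \ref{sec:normal}. Part 3 combines section \ref{sec:breakdown} with equation (\ref{eqn:distance}). For part 4, fix a large $k$ in the examples and let $\alpha \to 0$. The second example is a complete process, and the first applies to the complete process because $\chi_{n-1} \ge \chi_k$. Both lower limits were proved for $\|A\|\nu$, so part 5 follows from the end of section \ref{sec:transpose}.
\end{proof}

\section{Comparison with published estimates}
\label{sec:comparison}

\subsection{The estimate of Grcar}

When an orthonormal basis and the vector $Av_j$ are the data, \citet[sec.\ 6.2]{Grcar2010} finds that the condition number of one step is essentially $\csc\theta_j = \|Av_j\|/h_j$, where $\theta_j$ is the angle between $Av_j$ and the span of the basis. By (\ref{eqn:tau-h}), $\csc\theta_j \le \omega_k$ for $j \le k$. So a small angle is one way for $\omega_k$ to be large. It is not the only way. In example (\ref{eqn:example1}) with $\alpha = 1/2$, every angle is a right angle, every $h_j \ge \|A\|/2$, and the Krylov matrix has orthogonal columns. Nevertheless $\chi_k \ge 2^k$.

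Applying the least squares estimate to the whole Krylov matrix can err in the opposite direction. To see this, let $A$ be normal with distinct eigenvalues, and suppose every $b_i = q_i^*b$ is nonzero. Put
\[
m = \min_{i\ne j}\,|\lambda_i-\lambda_j|\,\frac{|b_i|}{|b_j|}\,.
\]
The vector $y = \bar b_jq_i - \bar b_iq_j$ with $z = \lambda_i$ shows that $\tau_{n-1} \le m$. Conversely, take any $z$ and any unit $y \perp b$. Let $\epsilon = \|y^*(A-zI)\|$, and let $\lambda_i$ be an eigenvalue nearest to $z$. Then
$\sum_{j\ne i}|\lambda_i-\lambda_j|^2|q_j^*y|^2 \le 4\epsilon^2$.
Every eigenvalue gap is at least $m$, so $\sum_{j\ne i}|q_j^*y|^2 \le 4\epsilon^2/m^2$. Also
\[
|q_i^*y| \le \sum_{j\ne i}\frac{|b_j|}{|b_i|}\,|q_j^*y| \le \frac{2\sqrt{n-1}\,\epsilon}{m}\,.
\]
Adding squares gives $\tau_{n-1} \ge m/(2\sqrt n)$. Theorem \ref{thm:main} now yields an explicit estimate,
\begin{equation}
\label{eqn:explicit}
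\frac1{7\sqrt n}\,\frac{\|A\|}m \le \chi_{n-1} \le 4n^{3/2}\,\frac{\|A\|}m\,.
\end{equation}
For eigenvalues equally spaced from $-1$ to $1$ and equal $|b_i|$, the condition number is at most $2n^{5/2}$. The matrix condition number of the Krylov matrix grows exponentially with $n$ \citep{Beckermann2000}.

\subsection{The formulas of Carpraux, Godunov, and Kuznetsov}

\citet{Carpraux1996} obtain their condition numbers from a triangular system of order roughly $nk$, which expresses a commutator equation. The map $\mathcal L$ in section \ref{sec:lower} is essentially the transpose of their system, enlarged to include the lengths of the residuals. Their approach evaluates the condition number of a given problem, which theorem \ref{thm:main} does only up to powers. However, bounding the inverse of a triangular matrix by back substitution leads to products of the ratios $\|A\|/h_j$, which are typically exponential in $k$. Equation (\ref{eqn:mu-bound}) shows that exponential growth really occurs only when $\omega_k$ is exponentially large.

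\subsection{The stability results of Chen and Trogdon}

\citet{Chen2024} give sufficient conditions, on the spectral distribution of a real symmetric problem, for the computed Lanczos coefficients to be accurate. Theorem \ref{thm:main} applies to all matrices and gives necessary conditions as well. On the other hand, their analysis covers the rounding errors of the three-term recurrence without reorthogonalization. Those errors need not amount to one perturbation of $A$, and they are not treated here.

\section{Discussion}
\label{sec:discuss}

\subsection{Basis vectors and orthogonal projections}

The limits in parts 1 and 2 of theorem \ref{thm:main} also hold for the largest condition number of $v_2,\dots,v_{k+1}$ under complex perturbations. The upper limits follow from $\|\dot v_{j+1}\| \le \|\dot r_j\|/\|r_j\|$. For the lower limits, the right side of (\ref{eqn:outside}) is complex linear in $E$. So $E$ can be multiplied by a scalar of modulus one to make $v_{j+1}^*\dot r_j$ imaginary, and then $\dot v_{j+1} = \dot r_j/\|r_j\|$.

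For the projections, differentiate $P_j\,p(A)b = p(A)b$ with $\deg p<j$. For $w \perp \K_j$ this gives $w^*\dot P_j\,p(A)b = \tr(E\,N(p,w))$. The derivative of an orthogonal projection has norm $\|(I-P_j)\dot P_jP_j\|$. Thus for $j \le k$,
\begin{equation}
\label{eqn:projection}
\|\dot P_j\| \le \mu\,\|E\|\,, \qquad \|\dot v_{j+1}\| \le \sqrt2\,\mu\,\|E\|\,,
\end{equation}
where $\mu$ is bounded in (\ref{eqn:mu-bound}), and for normal matrices in (\ref{eqn:mu-normal}).

\subsection{Finite perturbations}

The same quantity $\omega_k$ controls a range of perturbations in which no higher order terms are needed.

\begin{corollary}
Suppose $r_k \ne 0$ and $\epsilon = \|\DA\|/\|A\| \le 1/(400\sqrt k\,\omega_k^3)$. Then the process for $A+\DA$ and $b$ does not break down in $k$ steps, and
\[
\|\Delta v_{j+1}\| \le 53\sqrt k\,\omega_k^2\,\epsilon \qquad (1 \le j \le k)\,.
\]
\end{corollary}

\begin{proof}
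Scale so that $\|A\| = 1$. Let $\tau = \tau_k(A) \le 1$ and $A_t = A + t\DA$ for $0\le t\le1$. The function $\tau_k(A_t)$ is continuous while $r_k(A_t) \ne 0$. By (\ref{eqn:tau-h}) it would tend to $0$ as $t$ approached a first value with $r_k(A_t) = 0$. While $\tau_k(A_t) \ge \tau/2$, equation (\ref{eqn:mu-bound}) gives $\mu(A_t) \le 37\sqrt k/\tau^2$.

Suppose $\tau_k(A_t)$ first reaches $\tau/2$ at some $t \le 1$. By (\ref{eqn:projection}), the projections into $\K_k$ for $A$ and for $A_t$ differ by at most $37\sqrt k\,\epsilon/\tau^2 < \tau/10$. Let $z$ attain the minimum in (\ref{eqn:omega}) for $A_t$, and let $x$ attain the minimum in (\ref{eqn:beta}) for $A_t$ at this $z$. Then $|z| \le \|A_t\| + \tau/2$, so $\|A-zI\| < 2.6$. For the original matrix,
\[
\sigma(z) \le \frac\tau2 + \epsilon < \tau\,, \qquad \|\Pi(A-zI)P_kx\| \le \frac\tau2 + \epsilon + 0.26\,\tau < 0.8\,\tau\,,
\]
and $\|P_kx\| \ge 0.9$. So $\beta_k(z)<\tau$ as well, contrary to the definition of $\tau$. Thus $\tau_k(A_t) > \tau/2$ throughout, and integrating (\ref{eqn:projection}) completes the proof.
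\end{proof}

The corollary covers inexact matrix-vector products with exact, full orthogonalization. If the product with the $j$-th computed vector $\tilde v_j$ has error $f_j$, then the computed vectors are exact for $\DA = \sum_j f_j\tilde v_j^*$.

\subsection{The GMRES residual}

Let $A$ be nonsingular with smallest singular value $\sigma_{\min}$, and suppose $r_k \ne 0$. Let $x \in \K_k$ minimize $\|b-Ax\|$, let $r = b-Ax$, and let $P$ be the orthogonal projection into $A\K_k$. If $\deg p<k$ and $w \perp A\K_k$, then $A^*w \perp \K_k$ and
\[
w^*\dot P\,A\,p(A)b = w^*E\,p(A)b + \tr\big(E\,N(p,A^*w)\big)\,.
\]
Hence $\|(I-P)\dot PAu\| \le (1+\|A\|\mu)\,\|E\|\,\|u\|$ for all $u \in \K_k$. The derivative
$\dot r = -(I-P)\dot PAx - P\dot Pr$
is a sum of orthogonal vectors. Bounding the second by taking adjoints, and using (\ref{eqn:mu-bound}), gives
\[
\|\dot r\| \le \big(1 + 9\sqrt k\,\omega_k^2\big)\,\sqrt{\left(\frac{\|r\|}{\sigma_{\min}}\right)^2 + \|x\|^2}\;\;\|E\|\,.
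\]
The square root is the formula of \citet{Grcar2010}, which would apply if the subspace $\K_k$ stayed fixed. The factor before it accounts for the motion of the subspace. For normal matrices that factor may be replaced by $1+\sqrt2\,k\,\omega_k$. Only an upper bound is claimed for this residual.

\end{document}
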